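\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\seen}{\mathcal{E}^{\mathrm{seen}}}
\newcommand{\unseen}{\mathcal{E}^{\mathrm{unseen}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
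\DeclareMathOperator{\aim}{aim}
\DeclareMathOperator{\diag}{diag}

\title{How Much Can a Forward-Looking View Save?\\ Prophet Inequalities for Linear Factor Models\\ with Convex Trading Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A view on the future of a return-predicting factor lets an investor who faces trading costs move before the factor does. We bound the benefit for a mean-variance investor in a Gaussian linear factor model. Trading and holding costs are arbitrary nonnegative convex functions that vanish at zero. They may vary over time and may be random, independently of the factors and views. With one risky asset and any number of factors, a view lowers the loss from frictions by no more than a cut in the factor variance by the fraction $r\rho$ would. Here $r$ is the $R^2$ of a Gaussian view, $r=1$ for any other view, and $\rho$ is an explicit constant of the factor model. It lies between $2/3$ and $4/j_{0,1}^2\approx0.692$, where $j_{0,1}$ is the first zero of the Bessel function $J_0$. For a fixed initial state, $\rho$ is best possible in every model, and the extremal problems have a single period. For symmetric costs that scale at most quadratically, views therefore remove at most the fraction $r\rho$ of the loss. With $N$ assets and stationary factors, such a bound holds with some $\rho<1$, uniformly over costs, if and only if the loading matrix has rank $N$. The constant then depends only on a spectral condition number. The proofs use a Gaussian interpolation that reduces convex costs to quadratic costs with random coefficients.
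\end{abstract}

\noindent{\bf Keywords:} Dynamic factor model, forward-looking views, trading costs, value of information, prophet inequality, Gaussian interpolation.

\section{Introduction}

An investor who has calibrated a factor model to past data can consult experts about where the factors are heading. Before paying for their forecasts she would like to know how much they could possibly be worth.

\citet{AL2} show how to condition a linear factor model on such views, and they solve the resulting portfolio problem in a frictionless market. Their solution has a surprising feature. Views act only through the covariance between factor shocks and return shocks. When this covariance is zero, an arbitrarily precise forecast of future expected returns leaves the portfolio unchanged. An investor who can rebalance for free loses nothing by waiting to observe the factor.

Frictions give views a second use. If rebalancing is expensive, slow or only occasionally possible, today's position will still be held tomorrow, and a forecast of tomorrow's factor helps to choose it. This benefit can be computed when costs are quadratic. With spreads, square-root impact, volume limits or random liquidity, neither the problem with views nor the problem without them generally has an explicit solution. If the view concerns the whole factor path, the first problem does not even have a finite-dimensional state.

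We compare the two problems without solving either. The comparison is made in units of factor variance: an investor with views loses at least as much to frictions as an investor without views would lose in a calmer market. For one risky asset we determine exactly how much calmer that market must be. We keep the factor dynamics of \citet{AL2} and allow more general views. In place of their power utility we use the mean-variance criterion of \citet{GP13,GP16}.

\subsection*{Summary of contributions}

Let $\cL_Y$ be the least loss from frictions with a view $Y$. Let $\cL(s)$ be the least loss without views when the factor covariance is multiplied by $s$. Let $r\in[0,1]$ be the accuracy of the view (Definition \ref{def:r}). Throughout, costs are convex and independent of the factors and views (Assumption \ref{ass}).

\begin{enumerate}
\item We prove a reduction principle for any number of assets (Theorem \ref{thm:red}). A bound on the benefit of foresight that holds for all quadratic costs with random coefficients gives a bound for all convex costs and all views.

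\item For one risky asset and any number of factors we prove
\[
\cL_Y\ \ge\ \cL(1-r\rho),
\]
with an explicit $\rho$ that does not depend on the costs, the trading dates or the horizon (Theorem \ref{thm:one}). For a fixed initial state, $\rho$ is optimal in each factor model and at each accuracy $r>0$. In this sense no convex friction makes views more useful than they can be in a one-period, buy-and-hold problem.

\item This constant barely depends on the model. It equals $2/3$ for one factor, and its supremum over all linear factor models is $4/j_{0,1}^2=0.6916\ldots$ (Proposition \ref{prop:rho}). For one asset and symmetric costs that scale at most quadratically, at least $30.8\%$ of the loss survives perfect foresight of the factors.

\item For $N$ assets and stationary factors we prove a dichotomy (Theorem \ref{thm:many}). If the loading matrix has rank $N$, the inequality holds with $\rho$ replaced by $4\kappa/(1+4\kappa)$, where $\kappa$ is a spectral condition number. There is no other dependence on the dimension. If the rank is positive but less than $N$, there are frictions under which foresight removes almost all of the loss.
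\end{enumerate}

When factor and return shocks are uncorrelated, the reduction in loss is the entire value of the view. Section \ref{sec:ext} treats correlated shocks, and continuous trading with a time-invariant cost.

\subsection*{Literature review}

Views enter portfolio choice with \citet{BL}. \citet{AL1,AL2} give dynamic, frictionless models of forward-looking views on returns and on factors. These are related to the theory of anticipative investment of \citet{PK}.

With frictions, exact valuations of foresight mostly rely on quadratic structure. \citet{BDR} treat an investor who sees prices in advance and pays quadratic costs. \citet{Noguer} values a forecast path in a linear-quadratic model. The work closest to ours is \citet{Smerlak}, who computes by Wiener--Hopf factorization the gap between an adapted investor and one who knows the whole predictor path. His costs are stationary and quadratic, and they include transient impact, which ours do not. \citet{LS} compare anticipative and adapted tracking of Brownian motion inside a tube. For small costs, \citet{CRT} give asymptotic lower bounds on the loss of adapted strategies. \citet{BSS} and \citet{BS} use foresight, corrected by penalties, to compute bounds on adapted values.

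Comparisons with a clairvoyant decision maker are called prophet inequalities, after \citet{KS}. In online optimization with switching costs they are proved path by path, for particular costs. The algorithm of \citet{Bansal} is 2-competitive on the line for a constant proportional cost. In that special case, with $r=1$, it gives a better fraction than ours. \citet{GW} treat squared switching costs, with a ratio that depends on curvature. \citet{AGG} obtain dimension-free ratios for Euclidean movement costs and well-conditioned objectives. We assume a Gaussian target, and in return our constant is uniform over the shape, size and timing of the costs.

Three classical ideas enter the proofs. The first is Gaussian interpolation \citep{Slepian,Kahane}, which we apply to the time at which noise is revealed. The second comes from macroeconomics, where quadratic adjustment costs \citep{Rotemberg} are known to act like random adjustment dates \citep{Calvo}; see \citet{Roberts}. The third is the aim portfolio of \citet{GP13}, developed for random coefficients by \citet{BV}.

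\subsection*{Outline}

Section \ref{sec:model} describes the model and Section \ref{sec:red} the reduction to quadratic costs. Sections \ref{sec:one} and \ref{sec:many} treat one asset and many assets. Section \ref{sec:ext} gives two extensions and Section \ref{sec:end} concludes. All proofs are in the Appendix.

\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The space $\HH=L^2([0,T];\R^N)$ has norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. A quadratic form on $\HH$ is applied to a matrix-valued function by summing over its columns. For a sequence, $\Delta\phi_i=\phi_i-\phi_{i-1}$.

\section{Model Setup}\label{sec:model}

\subsection{Financial Market}

There are $d$ factors $X$ and $N$ risky assets, whose cumulative excess gains per share are $S$:
\begin{equation}\label{eq:model}
dX(t)=\Theta(\mu-X(t))\,dt+L\,dW(t),\qquad dS(t)=(\alpha+\beta X(t))\,dt+dM(t).
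\end{equation}
Here $W$ is a standard $d$-dimensional Brownian motion and $\Sigma^X=LL^\top$. The return noise $M$ is a Brownian motion with covariance $\Sigma^S$, and its covariance with $LW$ is $\Sigma^{S,X}$. A filtration $(\cA_t)$ carries all information unrelated to the factors, such as liquidity. The part of $M$ orthogonal to $W$ is an $(\cA_t)$-martingale.

The factors have either a \emph{fixed start}, with $X(0)$ deterministic, or a \emph{stationary start}, with \eqref{eq:model} running since time $-\infty$. We put $u_0=0$ in the first case and $u_0=-\infty$ in the second. Without views the investor observes $\cF_t=\cA_t\vee\sigma(X(u):u\le t)$.

\subsection{Trading Frictions}

Fix any dates $0=t_0<t_1<\dots<t_n=T$. The investor starts from $\phi_{-1}=0$ and holds $\phi_i\in\R^N$ shares on $[t_i,t_{i+1})$. We identify $\phi$ with a step function in $\HH$. She pays
\[
C(\phi)=\sum_{i=0}^{n-1}\big(g_i(\Delta\phi_i)+f_i(\phi_i)\big),
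\]
where $g_i$ is a trading cost and $f_i$ is a holding cost.

\subsection{Expert Views}

A view is a random element $Y$ revealed at time $0$. With it the investor observes $\cF^Y_t=\cF_t\vee\sigma(Y)$. The view may be non-Gaussian, and it may be the entire factor path. Our upper bounds on the benefit of views also cover forecasts that arrive over time, because revealing them all at time $0$ can only help.

\begin{assumption}\label{ass}
\textnormal{(i)} $\Sigma^X$ and $\Sigma^S$ are positive definite, the eigenvalues of $\Theta$ have positive real parts, and $\beta\ne0$.
\textnormal{(ii)} The functions $g_i,f_i:\R^N\to[0,\infty]$ are convex, lower semicontinuous and zero at the origin. If random, they are $\cA_{t_i}$-measurable normal integrands \textnormal{\citep[Chapter 14]{RW}}.
\textnormal{(iii)} The pair $(X,Y)$ is independent of $\cA_T$.
\end{assumption}

This assumption is in force throughout. Infinite values of $g_i$ and $f_i$ express constraints, such as trading halts, volume caps, position limits and short-sale bans.

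We call the costs \emph{subquadratic} if each function $g\in\{g_i,f_i\}$ satisfies $g(-x)=g(x)$ and $g(cx)\le c^2g(x)$ for $c\ge1$. Examples are bid-ask spreads, costs $|x|^p$ with $1\le p\le2$, halts, and sums of these with random nonnegative coefficients.

\begin{definition}[Accuracy]\label{def:r}
Let $Y$ be a finite-dimensional vector that is jointly Gaussian with $X$, and put $\tilde Y=Y-\E[Y\,|\,\cF_0]$. The accuracy of $Y$ is the smallest $r\in[0,1]$ such that
\[
\Var\big(\E[\tilde Y\,|\,X(t),\,t\le T]\big)\preceq r\Var(\tilde Y).
\]
Every other view is assigned the accuracy $r=1$.
\end{definition}

Equivalently, $r$ is the largest $R^2$ with which $\tilde Y$ predicts a linear functional of the future factor shocks.

\begin{example}\label{ex:view}
\citet{AL2} take $Y=PX(T)+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\Omega)$. Their experiments use $\Omega=\tau P\Var(X(T)\,|\,X(0))P^\top$. This view has accuracy $r=1/(1+\tau)$.
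\end{example}

\subsection{Control Problem}

An investor with risk aversion $\gamma>0$ maximizes
\[
\E\Big[\int_0^T\phi^\top dS-\frac\gamma2\int_0^T\phi^\top\Sigma^S\phi\,dt-C(\phi)\Big]
\]
over square-integrable adapted strategies. We write $V_0$ for the value without views and $V_Y$ for the value with the view $Y$.

From now on we measure positions in risk units, replacing $\phi$ by $(\gamma\Sigma^S)^{1/2}\phi$. This linear change preserves Assumption \ref{ass} and the subquadratic property. The Markowitz portfolio becomes
\[
\theta(t)=(\gamma\Sigma^S)^{-1/2}(\alpha+\beta X(t))=m(t)+Z(t),\qquad Z(t)=\int_{u_0}^tk(t-u)\,dW(u),
\]
where $m$ is deterministic and
\[
k(t)=Be^{-\Theta t}L\quad(t\ge0),\qquad k(t)=0\quad(t<0),\qquad B=(\gamma\Sigma^S)^{-1/2}\beta .
\]
For $s\in(0,1]$ define the \emph{losses from frictions}
\begin{align*}
\cL(s)&=\inf_{\phi\text{ adapted to }(\cF_t)}\E\big[\tfrac12\|m+\sqrt s\,Z-\phi\|^2+C(\phi)\big],\\
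\cL_Y&=\inf_{\phi\text{ adapted to }(\cF^Y_t)}\E\big[\tfrac12\|m+Z-\phi\|^2+C(\phi)\big].
\end{align*}
Both are finite, since $\phi=0$ is feasible. The quantity $\cL(s)$ is the loss without views when $\Sigma^X$ is replaced by $s\Sigma^X$.

Completing the square gives $V_0=\frac12\E\|\theta\|^2-\cL(1)$, where the first term is the value of continuous, costless trading. If $\Sigma^{S,X}=0$, then $M$ is also an $(\cF^Y_t)$-martingale, and
\begin{equation}\label{eq:value}
V_Y-V_0=\cL(1)-\cL_Y .
\end{equation}
The inequalities between losses proved below hold for every $\Sigma^{S,X}$.

\section{Reduction to Quadratic Costs}\label{sec:red}

A \emph{quadratic environment} consists of a filtration $(\cG_i)_{0\le i<n}$ and bounded, symmetric, positive semi-definite, $\cG_i$-measurable $N\times N$ matrices $Q_i$ and $D_i$. For $h\in\HH$ and $0\le j\le n$, let
\begin{equation}\label{eq:c}
c_j(h)=\min_\xi\ \E\Big[\|h-\xi\|^2+\sum_{i=0}^{n-1}\big(\Delta\xi_i^\top Q_i\Delta\xi_i+\xi_i^\top D_i\xi_i\big)\Big].
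\end{equation}
The minimum is over square-integrable $(\cG_i)$-adapted strategies with $\xi_i=0$ for $i<j$. Thus $c_j(h)$ is the cost of following the deterministic path $h$ if one may react only from date $t_j$. It is a quadratic form in $h$, and $0\le c_0(h)\le c_j(h)\le\|h\|^2$.

A factor shock at time $u$ moves the Markowitz portfolio along $k_u:=k(\cdot-u)$. Without a view, the first date at which the investor can react to it has index $j(u)=\min\{j:t_j\ge u\}$. The total costs of foreseen and of unforeseen shocks are
\[
\seen=\int_{u_0}^Tc_0(k_u)\,du,\qquad \unseen=\int_{u_0}^Tc_{j(u)}(k_u)\,du .
\]

\begin{theorem}\label{thm:red}
Let $s\in(0,1]$, and suppose that $\seen\ge s\,\unseen$ in every quadratic environment. Then, for all costs satisfying Assumption \ref{ass} and every view of accuracy $r$,
\[
\cL_Y\ge\cL\big(1-r(1-s)\big).
\]
If the costs are subquadratic, then also $\cL(1)-\cL_Y\le r(1-s)\,\cL(1)$.
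\end{theorem}

The proof is in Appendix \ref{app:red}. We split the factor noise into a part announced at time $0$ and a part that arrives in real time, and differentiate the optimal loss in the two variances. The derivatives are $\frac12\seen$ and $\frac12\unseen$. Both are computed in the \emph{same} environment, formed by the Hessians of the costs along the optimal strategy. We know almost nothing about these Hessians, which is why the hypothesis must cover every environment.

\section{The Value of Views with One Risky Asset}\label{sec:one}

In this section $N=1$ and $d$ is arbitrary. Put $K(t)=\int_0^tk(u)\,du$ and
\begin{equation}\label{eq:rho}
\rho_\ell=\frac{\int_0^\ell|K(t)|^2dt}{\ell\int_0^\ell(\ell-t)|k(t)|^2dt},\qquad \rho=\sup_{\ell>0}\rho_\ell .
\end{equation}
Given $X(0)$, the number $\rho_\ell$ is the variance of the time average of $\theta$ over $[0,\ell]$, divided by the time average of its variance.

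\begin{proposition}\label{prop:rho}
Every factor model satisfies $2/3\le\rho\le4/j_{0,1}^2$, where $j_{0,1}=2.4048\ldots$ is the first positive zero of $J_0$. If $|k|$ is nonincreasing on $[0,\infty)$, and in particular if $d=1$, then $\rho=2/3$. The supremum of $\rho$ over all factor models is $4/j_{0,1}^2$.
\end{proposition}

The next theorem is our main result.

\begin{theorem}\label{thm:one}
Let $N=1$.
\begin{enumerate}
\item[\textnormal{(i)}] For either start, all trading dates, all costs satisfying Assumption \ref{ass} and every view of accuracy $r$,
\begin{equation}\label{eq:main}
\cL_Y\ge\cL(1-r\rho).
\end{equation}
If the costs are subquadratic, then also
\begin{equation}\label{eq:frac}
\cL(1)-\cL_Y\le r\rho\,\cL(1).
\end{equation}
\item[\textnormal{(ii)}] Fix any factor model started at $X(0)=\mu$, any $r\in(0,1]$ and any $\rho'\in[0,\rho)$. There are a one-period problem without costs and a Gaussian view of accuracy $r$ for which both \eqref{eq:main} and \eqref{eq:frac} fail with $\rho'$ in place of $\rho$.
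\end{enumerate}
\end{theorem}

Both results are proved in Appendix \ref{app:one}. One-period problems are extremal for the following reason. Under a quadratic cost the investor closes a fraction $\lambda_i$ of the gap to her aim at date $t_i$. We compare her with an investor who may trade freely at that date with probability $\lambda_i$, and cannot trade otherwise. The dates at which trading is allowed cut $[0,T]$ into buy-and-hold periods. On a period of length $\ell$, foresight removes at most the fraction $\rho_\ell$ of the loss.

\begin{example}
Take one asset predicted by one factor, with $\Sigma^{S,X}=0$. For every convex cost and every view, \eqref{eq:value} and \eqref{eq:main} give
\[
V_Y-V_0\le\cL(1)-\cL(1/3).
\]
The right side involves only the model without views, so it can be evaluated before any expert is consulted. If the costs are subquadratic, the view of Example \ref{ex:view} is worth at most $\frac{2}{3(1+\tau)}\cL(1)$. This is $63.5\%$ of the loss at $\tau=0.05$, and one third of it at $\tau=1$.
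\end{example}

\section{The Value of Views with Many Risky Assets}\label{sec:many}

Now let $N$ be arbitrary. Up to a constant factor, the spectral density of the Markowitz portfolio is
\[
\mathcal S(\omega)=B(\Theta-\mathrm i\omega I)^{-1}\Sigma^X(\Theta^\top+\mathrm i\omega I)^{-1}B^\top .
\]
Suppose $\rank\beta=N$. Then $\mathcal S$ is continuous and positive definite, and $\omega^2\mathcal S(\omega)\to B\Sigma^XB^\top\succ0$ as $|\omega|\to\infty$. Hence
\[
\kappa=\sup_{\omega\in\R}\frac{\lambda_{\max}(\mathcal S(\omega))}{\lambda_{\min}(\mathcal S(\omega))}
\]
is finite. If $\Theta$ is a multiple of the identity, $\kappa$ is the condition number of $B\Sigma^XB^\top$.

\begin{theorem}\label{thm:many}
Let the factors have a stationary start.
\begin{enumerate}
\item[\textnormal{(i)}] Suppose $\rank\beta=N$. For all trading dates, all costs satisfying Assumption \ref{ass} and every view of accuracy $r$,
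\[
\cL_Y\ge\cL\Big(1-\frac{4\kappa}{1+4\kappa}\,r\Big).
\]
If the costs are subquadratic, then also $\cL(1)-\cL_Y\le\frac{4\kappa}{1+4\kappa}\,r\,\cL(1)$.
\item[\textnormal{(ii)}] Suppose $0<\rank\beta<N$, and let $Y$ be the factor path. For all $T>0$, $s\in(0,1]$ and $\delta>0$ there are trading dates and deterministic subquadratic costs such that $\cL_Y<\delta\,\cL(s)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:many}. In part (i) the costs may couple the assets in any convex way. We do not claim that the constant there is optimal.

Part (ii) rests on an effect that needs at least two assets. Suppose the factor can be followed only by trading a basket, and the basket contains a small exposure that later cannot be unwound. An investor who knows how much of the basket she will end up holding can offset that exposure in advance. An investor without a view must either keep the exposure or give up following the factor for a while.

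\begin{remark}
If $\Sigma^S$ is diagonal and the costs are sums over assets, the problem splits into $N$ problems with one asset. Theorem \ref{thm:one} then applies to each of them, whatever the rank of $\beta$.
\end{remark}

\section{Correlated Shocks and Continuous Trading}\label{sec:ext}

When $\Sigma^{S,X}\ne0$, a view also predicts return shocks. This is the effect studied by \citet{AL2}, and it can be combined with our bounds.

\begin{proposition}\label{prop:corr}
Suppose that $(\gamma\Sigma^S)^{-1/2}M(t)-\int_0^t\nu(u)\,du$ is an $(\cF^Y_t)$-martingale for an $(\cF^Y_t)$-progressive process $\nu$ with $F:=\frac12\E\|\nu\|^2<\infty$. If $\cL_Y\ge\cL(s)$, then
\[
V_Y-V_0\le F+\cL(1)-\Big(\big(\sqrt{\cL(s)}-\sqrt F\,\big)^+\Big)^2 .
\]
\end{proposition}

Here $F$ is the value of the view under continuous, costless trading. For the view of Example \ref{ex:view} with $\Omega\succ0$, the drift $\nu$ is given explicitly, up to the change of units, in Section 3 of \citet{AL2}.

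Our constants do not depend on the trading dates, so the bounds pass to continuous time.

\begin{proposition}\label{prop:cont}
Let $G:\R^N\to[0,\infty]$ be deterministic, convex and lower semicontinuous, with $G(0)=0$. Define $\cL(s)$ and $\cL_Y$ using absolutely continuous strategies with $\phi(0)=0$ and the cost $C(\phi)=\int_0^TG(\dot\phi)\,dt$. Then Theorem \ref{thm:one}\textnormal{(i)} and Theorem \ref{thm:many}\textnormal{(i)} remain true, with the subquadratic condition imposed on $G$.
\end{proposition}

The proofs are in Appendix \ref{app:ext}.

\section{Conclusion}\label{sec:end}

Frictions make forward-looking views valuable even when they say nothing about return shocks. For a mean-variance investor with one risky asset, we have found the exact limit of this value over all convex costs that are independent of the factors and views. It is the accuracy of the view times a constant between $2/3$ and $0.692$, measured in units of factor variance. With many assets and stationary factors, a uniform limit exists exactly when the factors move the expected return of every portfolio.

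Fixed costs, transient impact, liquidity that depends on the factors, and power utility lie outside our results. We also leave open the best constant for many assets, and the best constant for continuous trading with a time-invariant cost.

\begin{thebibliography}{99}
\small
\bibitem[Abdelhakmi and Lim(2025a)]{AL1} A.~Abdelhakmi and A.~E.~B. Lim. Dynamic Black--Litterman. \emph{Operations Research}, Articles in Advance, 2025a.
\bibitem[Abdelhakmi and Lim(2025b)]{AL2} A.~Abdelhakmi and A.~E.~B. Lim. Dynamic factor models with forward-looking views. arXiv:2509.11528, 2025b.
\bibitem[Argue et~al.(2020)]{AGG} C.~J. Argue, A.~Gupta, and G.~Guruganesh. Dimension-free bounds for chasing convex functions. In \emph{Conference on Learning Theory}, 2020.
\bibitem[Bank et~al.(2022)]{BDR} P.~Bank, Y.~Dolinsky, and M.~R\'asonyi. What if we knew what the future brings? Optimal investment for a frontrunner with price impact. \emph{Applied Mathematics and Optimization}, 86, 2022.
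\bibitem[Bank and Vo{\ss}(2018)]{BV} P.~Bank and M.~Vo{\ss}. Linear quadratic stochastic control problems with stochastic terminal constraint. \emph{SIAM Journal on Control and Optimization}, 56, 2018.
\bibitem[Bansal et~al.(2015)]{Bansal} N.~Bansal, A.~Gupta, R.~Krishnaswamy, K.~Pruhs, K.~Schewior, and C.~Stein. A 2-competitive algorithm for online convex optimization with switching costs. In \emph{APPROX/RANDOM}, 2015.
\bibitem[Black and Litterman(1992)]{BL} F.~Black and R.~Litterman. Global portfolio optimization. \emph{Financial Analysts Journal}, 48, 1992.
\bibitem[Brown and Smith(2011)]{BS} D.~B. Brown and J.~E. Smith. Dynamic portfolio optimization with transaction costs: Heuristics and dual bounds. \emph{Management Science}, 57, 2011.
\bibitem[Brown et~al.(2010)]{BSS} D.~B. Brown, J.~E. Smith, and P.~Sun. Information relaxations and duality in stochastic dynamic programs. \emph{Operations Research}, 58, 2010.
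\bibitem[Cai et~al.(2017)]{CRT} J.~Cai, M.~Rosenbaum, and P.~Tankov. Asymptotic lower bounds for optimal tracking: A linear programming approach. \emph{Annals of Applied Probability}, 27, 2017.
\bibitem[Calvo(1983)]{Calvo} G.~A. Calvo. Staggered prices in a utility-maximizing framework. \emph{Journal of Monetary Economics}, 12, 1983.
\bibitem[G\^arleanu and Pedersen(2013)]{GP13} N.~G\^arleanu and L.~H. Pedersen. Dynamic trading with predictable returns and transaction costs. \emph{Journal of Finance}, 68, 2013.
\bibitem[G\^arleanu and Pedersen(2016)]{GP16} N.~G\^arleanu and L.~H. Pedersen. Dynamic portfolio choice with frictions. \emph{Journal of Economic Theory}, 165, 2016.
\bibitem[Goel and Wierman(2019)]{GW} G.~Goel and A.~Wierman. An online algorithm for smoothed regression and LQR control. In \emph{AISTATS}, 2019.
\bibitem[Kahane(1986)]{Kahane} J.-P. Kahane. Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens. \emph{Israel Journal of Mathematics}, 55, 1986.
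\bibitem[Krengel and Sucheston(1977)]{KS} U.~Krengel and L.~Sucheston. Semiamarts and finite values. \emph{Bulletin of the American Mathematical Society}, 83, 1977.
\bibitem[Lifshits and Setterqvist(2015)]{LS} M.~Lifshits and E.~Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Processes and their Applications}, 125, 2015.
\bibitem[Moreau(1965)]{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93, 1965.
\bibitem[Noguer i Alonso(2026)]{Noguer} M.~Noguer i Alonso. Anticipatory portfolio optimization. arXiv:2606.04258, 2026.
\bibitem[Pikovsky and Karatzas(1996)]{PK} I.~Pikovsky and I.~Karatzas. Anticipative portfolio optimization. \emph{Advances in Applied Probability}, 28, 1996.
\bibitem[Roberts(1995)]{Roberts} J.~M. Roberts. New Keynesian economics and the Phillips curve. \emph{Journal of Money, Credit and Banking}, 27, 1995.
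\bibitem[Rockafellar and Wets(1998)]{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem[Rotemberg(1982)]{Rotemberg} J.~J. Rotemberg. Sticky prices in the United States. \emph{Journal of Political Economy}, 90, 1982.
\bibitem[Slepian(1962)]{Slepian} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41, 1962.
\bibitem[Smerlak(2026)]{Smerlak} M.~Smerlak. Optimal trading filters and the value of predictive signals. arXiv:2610.24558, 2026.
\end{thebibliography}

\appendix

\section{Section \ref{sec:red}}\label{app:red}

We use the following fact \citep{Moreau}. Let $\Psi$ be a proper, convex, lower semicontinuous function on a Hilbert space. Then $x\mapsto\min_y\{\frac12\|x-y\|^2+\Psi(y)\}$ is Fr\'echet differentiable. Its gradient is $x-y^*$, where $y^*$ is the unique minimizer, and this gradient is $1$-Lipschitz in $x$.

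\subsection{Announced and Unannounced Noise}

Let $W'$ and $W''$ be independent copies of $W$, independent of $\cA_T$, and let $Z'$ and $Z''$ be the corresponding copies of $Z$. Let $\cG_i$ be generated by $\cA_{t_i}$, all increments of $W'$, and the increments of $W''$ up to time $t_i$. Let $\cU$ be the Hilbert space of square-integrable $(\cG_i)$-adapted strategies. For $a,b\ge0$ put
\[
\Lambda(a,b)=\inf_{\phi\in\cU}\E\big[\tfrac12\|\vartheta-\phi\|^2+C(\phi)\big],\qquad \vartheta=m+\sqrt a\,Z'+\sqrt b\,Z''.
\]

\begin{lemma}\label{lem:ends}
We have $\Lambda(0,b)=\cL(b)$ for $b\in(0,1]$. Every view of accuracy $r$ satisfies $\cL_Y\ge\Lambda(r,1-r)$.
\end{lemma}

\begin{proof}
If $a=0$, replace $\phi\in\cU$ by its conditional expectation given $\cA_T$ and $W''$. By independence the new strategy is adapted and does not use $W'$. By Jensen's inequality its loss is no larger. This proves the first claim.

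Let $Y$ be any view and let $\phi$ be $(\cF^Y_t)$-adapted. By Assumption \ref{ass}(iii), $\E[\phi_i\,|\,\cA_T\vee\sigma(X)]$ is measurable with respect to $\cA_{t_i}\vee\sigma(X)$. Jensen's inequality gives $\cL_Y\ge\Lambda(1,0)$, which is the second claim for $r=1$.

Now let $Y$ be Gaussian with $r<1$. We may replace $Y$ by $\tilde Y$, and after a linear change of coordinates we may assume $\Var(\tilde Y)=I$. Then $\E[\tilde Y\,|\,X(t),\,t\le T]=\int_0^TH\,dW$ for a deterministic $H$ with $\Xi:=\int_0^THH^\top dt\preceq rI$. Take an independent standard normal vector $\eta$ and set
\[
W=\sqrt r\,W'+\sqrt{1-r}\,W'',\qquad \tilde Y=r^{-1/2}\int_0^TH\,dW'+(I-\Xi/r)^{1/2}\eta ,
\]
with $\tilde Y=\eta$ if $r=0$. This Gaussian pair has the required covariances, and hence the required law. In this realization $\cF^Y_{t_i}\subset\cG_i\vee\sigma(\eta)$. Averaging a strategy over $\eta$ gives an element of $\cU$ with no larger loss.
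\end{proof}

\subsection{Derivatives of the Loss}

Call convex costs \emph{smooth} if they are $C^2$ and a deterministic constant bounds their Hessians, as well as their values and gradients at the origin. Smooth costs need not vanish at the origin.

\begin{lemma}\label{lem:deriv}
For smooth costs, $\Lambda$ is continuous on $[0,\infty)^2$ and differentiable on $(0,\infty)^2$. Let $\phi$ be optimal at $(a,b)\in(0,\infty)^2$. In the environment $Q_i=\nabla^2g_i(\Delta\phi_i)$, $D_i=\nabla^2f_i(\phi_i)$,
\[
\partial_a\Lambda(a,b)=\tfrac12\seen,\qquad\partial_b\Lambda(a,b)=\tfrac12\unseen .
\]
\end{lemma}

\begin{proof}
Apply Moreau's theorem in the space of square-integrable $\HH$-valued random variables, with $\Psi=\E C$ on $\cU$ and $\Psi=\infty$ elsewhere. It gives the continuity and differentiability, and with $e=\vartheta-\phi$,
\begin{equation}\label{eq:env}
\partial_a\Lambda=\frac{\E\langle e,Z'\rangle}{2\sqrt a},\qquad\partial_b\Lambda=\frac{\E\langle e,Z''\rangle}{2\sqrt b}.
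\end{equation}

\emph{Step 1: coordinates.} Let $I_0=(u_0,0]$, which is empty for a fixed start, and let $I_j=(t_{j-1},t_j]$ for $1\le j\le n$. Take an orthonormal basis $(\psi_{jl})_l$ of $L^2(I_j;\R^d)$ and put
\[
\zeta'_{jl}=\int_{I_j}\psi_{jl}^\top dW',\qquad\zeta''_{jl}=\int_{I_j}\psi_{jl}^\top dW'',\qquad h_{jl}=\int_{I_j}k_u\psi_{jl}(u)\,du\in\HH .
\]
Then $Z'=\sum\zeta'_{jl}h_{jl}$ and $Z''=\sum\zeta''_{jl}h_{jl}$ in mean square. By Parseval's identity, every bounded nonnegative quadratic form $c$ on $\HH$ satisfies
\begin{equation}\label{eq:trace}
\sum_lc(h_{jl})=\int_{I_j}c(k_u)\,du .
\end{equation}
We work on a product space. One factor carries $\cA_T$, and the other coordinates are the independent standard normal variables $\zeta'_{jl}$ and $\zeta''_{jl}$.

Fix one such coordinate $\zeta$. It enters $\vartheta$ through a term $\sigma\zeta h$, with $\sigma=\sqrt a$ or $\sigma=\sqrt b$. Let $j$ be the index of the date at which it is first observed. This is $0$ for every coordinate of $W'$, and it is $j$ for $\zeta''_{jl}$. By \eqref{eq:env} and \eqref{eq:trace} it suffices to prove
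\begin{equation}\label{eq:ibp}
\E[\zeta\langle e,h\rangle]=\sigma\,c_j(h).
\end{equation}
If $j=n$, then $\phi$ does not depend on $\zeta$, and both sides equal $\sigma\|h\|^2$. Assume $j<n$.

\emph{Step 2: shifting one coordinate.} With $g_n=0$, the first-order conditions for $\phi$ are
\begin{equation}\label{eq:foc}
\E\Big[\int_{t_i}^{t_{i+1}}(\phi_i-\vartheta)\,dt+\nabla f_i(\phi_i)+\nabla g_i(\Delta\phi_i)-\nabla g_{i+1}(\Delta\phi_{i+1})\,\Big|\,\cG_i\Big]=0,\qquad 0\le i<n.
\end{equation}
A superscript $\varepsilon$ on $\phi$, $\vartheta$ or $e$ denotes composition with the map that adds $\varepsilon\neq0$ to $\zeta$. This map preserves null sets and leaves the costs unchanged. We have $\vartheta^\varepsilon=\vartheta+\varepsilon\sigma h$, and $\phi^\varepsilon_i=\phi_i$ for $i<j$.

For $i\ge j$, conditioning on $\cG_i$ does not integrate over $\zeta$, so it commutes with the shift. Hence $\phi^\varepsilon$ is adapted, has finite conditional second moments given $\cG_j$, and satisfies \eqref{eq:foc} for $i\ge j$ with $\vartheta^\varepsilon$ in place of $\vartheta$.

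Put $\xi^\varepsilon=(\phi^\varepsilon-\phi)/(\varepsilon\sigma)$. Let $Q^\varepsilon_i$ be the average of $\nabla^2g_i$ over the segment from $\Delta\phi_i$ to $\Delta\phi^\varepsilon_i$. Let $D^\varepsilon_i$ be the average of $\nabla^2f_i$ over the segment from $\phi_i$ to $\phi^\varepsilon_i$. These matrices are $\cG_i$-measurable, positive semi-definite and uniformly bounded. Subtracting the two sets of conditions gives, for $i\ge j$,
\begin{equation}\label{eq:lin}
\E\Big[\int_{t_i}^{t_{i+1}}(\xi^\varepsilon_i-h)\,dt+D^\varepsilon_i\xi^\varepsilon_i+Q^\varepsilon_i\Delta\xi^\varepsilon_i-Q^\varepsilon_{i+1}\Delta\xi^\varepsilon_{i+1}\,\Big|\,\cG_i\Big]=0,
\end{equation}
where the last term is absent for $i=n-1$. Write
\[
q^\varepsilon(\xi,\chi)=\sum_i\big(\Delta\xi_i^\top Q^\varepsilon_i\Delta\chi_i+\xi_i^\top D^\varepsilon_i\chi_i\big),
\]
and let $q$ be the same form with $Q_i$ and $D_i$.

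Take the inner product of \eqref{eq:lin} with $\xi^\varepsilon_i$, sum over $i\ge j$, and condition on $\cG_j$. Since $\xi^\varepsilon_i=0$ for $i<j$, we obtain
\[
\E\big[\|\xi^\varepsilon\|^2+q^\varepsilon(\xi^\varepsilon,\xi^\varepsilon)\,\big|\,\cG_j\big]=\E\big[\langle h,\xi^\varepsilon\rangle\,\big|\,\cG_j\big].
\]
The Cauchy--Schwarz inequality gives $\E[\|\xi^\varepsilon\|^2\,|\,\cG_j]\le\|h\|^2$. So $\xi^\varepsilon\in\cU$, and $\phi^\varepsilon\to\phi$ in mean square as $\varepsilon\to0$. It follows that $Q^\varepsilon_i\to Q_i$ and $D^\varepsilon_i\to D_i$ in probability.

\emph{Step 3: the limit.} Let $\xi$ be the minimizer in \eqref{eq:c}. For every $\chi\in\cU$ with $\chi_i=0$ for $i<j$, the optimality of $\xi$ and \eqref{eq:lin} give
\[
\E[\langle\xi,\chi\rangle+q(\xi,\chi)]=\E\langle h,\chi\rangle=\E[\langle\xi^\varepsilon,\chi\rangle+q^\varepsilon(\xi^\varepsilon,\chi)].
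\]
The choice $\chi=\xi$ shows that $c_j(h)=\E\langle h-\xi,h\rangle$. The choice $\chi=\xi^\varepsilon-\xi$ shows that
\[
\E\|\xi^\varepsilon-\xi\|^2\le\E\big[(q-q^\varepsilon)(\xi,\xi^\varepsilon-\xi)\big].
\]
By dominated convergence, $(Q_i-Q^\varepsilon_i)\Delta\xi_i$ and $(D_i-D^\varepsilon_i)\xi_i$ tend to zero in mean square. Since $\xi^\varepsilon-\xi$ is bounded in $\cU$, we conclude that $\xi^\varepsilon\to\xi$ in $\cU$.

Finally, $e^\varepsilon-e=\varepsilon\sigma(h-\xi^\varepsilon)$. The change of variables for a shifted normal variable therefore gives
\[
\E\Big[\frac{\exp(\varepsilon\zeta-\varepsilon^2/2)-1}{\varepsilon}\,\langle e,h\rangle\Big]=\frac{\E\langle e^\varepsilon-e,h\rangle}{\varepsilon}=\sigma\,\E\langle h-\xi^\varepsilon,h\rangle .
\]
The fraction on the left converges to $\zeta$ in mean square. Letting $\varepsilon\to0$ proves \eqref{eq:ibp}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:red}}

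Put $b^*=1-r(1-s)\in(0,1]$. By Lemma \ref{lem:ends}, the first claim follows from
\begin{equation}\label{eq:path}
\Lambda(r,1-r)\ge\Lambda(0,b^*).
\end{equation}

\paragraph{Smooth costs.} The function $x\mapsto\Lambda(x,b^*-sx)$ is continuous on $[0,r]$. By Lemma \ref{lem:deriv}, its derivative on $(0,r)$ is $\frac12(\seen-s\,\unseen)$ in some quadratic environment. This is nonnegative by hypothesis, so \eqref{eq:path} holds.

\paragraph{General costs.} For $\delta>0$, replace each cost function $g$ by
\[
g^\delta(x)=\min_y\Big\{g(y)+\frac{|x-y|^2}{2\delta}\Big\}.
\]
This function has the same measurability as $g$, is convex, and has a $\delta^{-1}$-Lipschitz gradient. It satisfies $0\le g^\delta(x)\le|x|^2/(2\delta)$, and it increases to $g$ as $\delta\downarrow0$. Its convolution with the $\mathcal N(0,\eta I)$ density is smooth and differs from $g^\delta$ by at most $N\eta/(2\delta)$ everywhere. Letting $\eta\downarrow0$ proves \eqref{eq:path} for the value $\Lambda^\delta$ with costs $g^\delta$. Thus
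\[
\Lambda^\delta(0,b^*)\le\Lambda^\delta(r,1-r)\le\Lambda(r,1-r).
\]
Let $J^\delta$ be the objective that defines $\Lambda^\delta(0,b^*)$, and let $\phi^\delta$ be its minimizer. These minimizers are bounded in $\cU$, so they have a weak limit $\phi$ along a sequence $\delta\downarrow0$. For fixed $\delta_0$, weak lower semicontinuity and monotonicity in $\delta$ give
\[
J^{\delta_0}(\phi)\le\liminf J^{\delta_0}(\phi^\delta)\le\liminf J^\delta(\phi^\delta)\le\Lambda(r,1-r).
\]
Monotone convergence as $\delta_0\downarrow0$ proves \eqref{eq:path}.

\paragraph{Subquadratic costs.} Write $\cL(b;m)$ to show the dependence on the mean, and put $c=b^{-1/2}\ge1$. Multiplying a strategy by $c$ shows that $\cL(1;cm)\le c^2\cL(b;m)$. The map $m\mapsto\cL(1;m)$ is convex, because the objective is jointly convex in $(m,\phi)$. It is also even, as one sees by changing the signs of $W$ and $\phi$. Since $m$ is a convex combination of $cm$ and $-cm$, we get $\cL(1;m)\le\cL(1;cm)$. Hence
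\begin{equation}\label{eq:scale}
\cL(b)\ge b\,\cL(1),\qquad 0<b\le1 .
\end{equation}
Taking $b=b^*$ proves the second claim. \qed

\section{Section \ref{sec:one}}\label{app:one}

\subsection{Proof of Proposition \ref{prop:rho}}

The kernel $k$ is continuous on $[0,\infty)$ and $k(0)=BL\ne0$. So $\rho_\ell\to2/3$ as $\ell\downarrow0$, and $\rho\ge2/3$. For the upper bounds we rescale time so that $\ell=1$.

Suppose $|k|$ is nonincreasing. From $|K(t)|^2\le t\int_0^t|k|^2$ we get $\int_0^1|K|^2\le\frac12\int_0^1(1-t^2)|k|^2$. Therefore
\begin{align*}
\frac23\int_0^1(1-t)|k|^2dt-\int_0^1|K|^2dt&\ge\frac16\int_0^1(1-t)(1-3t)|k|^2dt\\
&\ge\frac{|k(1/3)|^2}{6}\int_0^1(1-t)(1-3t)\,dt=0 .
\end{align*}
Thus $\rho=2/3$.

The general bound is the classical inequality for the first Dirichlet eigenvalue of the disc, and we include its proof. Let $y(t)=J_0(j_{0,1}\sqrt{1-t})$. This function is smooth on $[0,1]$, positive on $(0,1]$, and has a simple zero at $0$. Bessel's equation gives $((1-t)y')'=-\frac14j_{0,1}^2y$. For $v\in C^1[0,1]$ with $v(0)=0$, integration by parts yields
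\[
\int_0^1(1-t)v'^2dt-\frac{j_{0,1}^2}{4}\int_0^1v^2dt=\int_0^1(1-t)\,y^2\big((v/y)'\big)^2dt\ge0,
\]
because the boundary term $(1-t)y'v^2/y$ vanishes at both ends. Applying this to each coordinate of $K$ gives $\rho\le4/j_{0,1}^2$. Equality holds in the display for $v=y$.

The ratio $\rho_1$ is continuous in $k\in L^2[0,1]\setminus\{0\}$. By the Weierstrass theorem, $y'$ is a uniform limit on $[0,1]$ of sums $\sum_{l=1}^dB_le^{-lt}$. Take $B=(B_1,\dots,B_d)$ and $\Theta=\diag(1,\dots,d)$. Let the first column of $L$ consist of ones, and let the others be $\varepsilon e_2,\dots,\varepsilon e_d$. Then $L$ is invertible, and $k(t)\to(\sum_lB_le^{-lt},0,\dots,0)$ as $\varepsilon\downarrow0$. So $\rho_1$ comes arbitrarily close to $4/j_{0,1}^2$. \qed

\subsection{Proof of Theorem \ref{thm:one}(i)}

By Theorem \ref{thm:red} with $s=1-\rho$, it suffices to show that
\begin{equation}\label{eq:goal}
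\unseen-\seen\le\rho\,\unseen
\end{equation}
in every quadratic environment. Write $\E_i=\E[\,\cdot\,|\,\cG_i]$.

\paragraph{Dynamic programming.} Fix $h\in\HH$. Put $\Pi_n=A_n=0$ and $\lambda_n=1$, and define backwards
\begin{gather*}
\Pi_i=t_{i+1}-t_i+D_i+\E_i[(1-\lambda_{i+1})\Pi_{i+1}],\qquad\lambda_i=\frac{\Pi_i}{\Pi_i+Q_i}\in(0,1],\\
A_i=\int_{t_i}^{t_{i+1}}h\,dt+\E_i[(1-\lambda_{i+1})A_{i+1}].
\end{gather*}
We have the identity
\[
\min_y\big\{Q_i(y-x)^2+\Pi_iy^2-2A_iy\big\}=(1-\lambda_i)(\Pi_ix^2-2A_ix)-\lambda_iA_i^2/\Pi_i .
\]
By backward induction, the least conditional cost from date $t_i$ on, starting from the position $x$, is
\[
(1-\lambda_i)(\Pi_ix^2-2A_ix)+\int_{t_i}^Th^2dt-\sum_{l=i}^{n-1}\E_i[\lambda_lA_l^2/\Pi_l].
\]
Hence
\begin{equation}\label{eq:cj}
c_j(h)=\|h\|^2-\sum_{i=j}^{n-1}\E[\lambda_iA_i^2/\Pi_i].
\end{equation}

\paragraph{Random trading dates.} Let $U_0,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the environment. Call $t_i$ \emph{open} if $U_i\le\lambda_i$. The date $t_n$ is always open. Let $t_i^+$ be the first open date strictly after $t_i$. Backward induction gives
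\[
A_i=\E_i\int_{t_i}^{t_i^+}h\,dt,\qquad\Pi_i\ge\E_i[t_i^+-t_i],
\]
where the inequality uses $D_l\ge0$. Put
\[
w_i(h)=\frac{1}{t_i^+-t_i}\Big(\int_{t_i}^{t_i^+}h\,dt\Big)^2\le\int_{t_i}^{t_i^+}h^2dt .
\]
The conditional Cauchy--Schwarz inequality gives $A_i^2/\Pi_i\le\E_i\,w_i(h)$. The variable $U_i$ is independent of $(\lambda_i,w_i(h))$, so
\begin{equation}\label{eq:calvo}
\E[\lambda_iA_i^2/\Pi_i]\le\E\big[\mathbf 1_{\{t_i\text{ open}\}}\,w_i(h)\big].
\end{equation}

\paragraph{Summing over shocks.} The open dates cut $[0,T]$ into blocks. Let $u\in(0,T)$ not be a trading date, and let $(u^-,u^+)$ be the block that contains it. We apply \eqref{eq:cj} and \eqref{eq:calvo} to each column of $k_u$ and add.

The function $k_u$ vanishes before $u$. So among the open dates before $u$, only $u^-$ can have $w_i(k_u)\ne0$. Therefore
\begin{equation}\label{eq:gain}
c_{j(u)}(k_u)-c_0(k_u)\le\E\,\frac{|K(u^+-u)|^2}{u^+-u^-}.
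\end{equation}
The blocks that begin at open dates after $u$ partition $[u^+,T]$. Therefore
\begin{equation}\label{eq:loss}
c_{j(u)}(k_u)\ge\|k_u\|^2-\E\int_{u^+}^T|k_u|^2dt=\E\int_0^{u^+-u}|k(t)|^2dt .
\end{equation}

Integrate the expressions inside the last expectations over $u$ in a block of length $\ell$. For \eqref{eq:gain} the result is $\ell^{-1}\int_0^\ell|K|^2dt$. For \eqref{eq:loss} it is $\int_0^\ell(\ell-t)|k|^2dt$. Their ratio is $\rho_\ell\le\rho$. Summing over blocks and taking expectations gives
\[
\int_0^T\big(c_{j(u)}(k_u)-c_0(k_u)\big)du\le\rho\int_0^Tc_{j(u)}(k_u)\,du .
\]
For $u\le0$ we have $j(u)=0$. Such shocks add nothing to the left side of \eqref{eq:goal} and a nonnegative amount to its right side. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:one}(ii)}

Choose $\ell$ with $\rho_\ell>\rho'$. Take $T=\ell$, $n=1$ and $C=0$. Since $X(0)=\mu$, the mean $m$ is constant. Without views the optimal position is $m$, and
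\[
\cL(s)=\frac s2\int_0^\ell(\ell-t)|k(t)|^2dt=s\,\cL(1)>0 .
\]
Let $\bar Z=\ell^{-1}\int_0^\ell Z\,dt$, whose variance is $\ell^{-2}\int_0^\ell|K|^2dt$. Let $Y$ be $\bar Z$ plus independent Gaussian noise of variance $(r^{-1}-1)\Var\bar Z$. This view has accuracy $r$. With it the optimal position is $m+\E[\bar Z\,|\,Y]$, and
\[
\cL_Y=\cL(1)-\frac\ell2\,r\Var\bar Z=(1-r\rho_\ell)\,\cL(1)<(1-r\rho')\,\cL(1)=\cL(1-r\rho').
\]
So both inequalities fail for $\rho'$. \qed

\section{Section \ref{sec:many}}\label{app:many}

\subsection{A Prediction Inequality}

The next lemma compares the response of a weighted future average to a current shock with the distance between that average and the current value.

\begin{lemma}\label{lem:pred}
Suppose $\rank\beta=N$. Let $v\in\R^N$ be a unit vector, and let $w\in L^2([0,\infty);\R^N)$ have compact support. Then
\[
\Big|\int_0^\infty k(t)^\top w(t)\,dt\Big|^2\le4\kappa\int_0^\infty|w|^2dt\ \int_\R\Big|k(x)^\top v-\int_0^\infty k(x+t)^\top w(t)\,dt\Big|^2dx .
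\]
\end{lemma}

\begin{proof}
Let $\hat k(\omega)=\int_0^\infty e^{\mathrm i\omega t}k(t)^\top dt$ and $\hat w(\omega)=\int_0^\infty e^{\mathrm i\omega t}w(t)\,dt$. The matrix $\hat k^*\hat k$ is the complex conjugate of $\mathcal S$. Hence $\|\hat k\|_{\mathrm{op}}|y|\le\sqrt\kappa\,|\hat ky|$ for all $y\in\mathbb C^N$.

Put $y=v-\overline{\hat w}$ and $z=v^\top\hat w$. By Plancherel's theorem, the last integral in the lemma equals $\frac1{2\pi}\int|\hat ky|^2d\omega$. By the same theorem,
\[
\int_0^\infty k^\top w\,dt=\frac1{2\pi}\int\hat k\,(v-y)\,d\omega,\qquad\frac1{2\pi}\int\hat k\,v\,z\,d\omega=\int_\R k(t)^\top v\,v^\top w(-t)\,dt=0,
\]
where $w$ is extended by zero to negative times. Subtracting gives
\[
\int_0^\infty k^\top w\,dt=\frac1{2\pi}\int\hat k\,\big((1-z)v-y\big)\,d\omega .
\]
Now $(1-z)v-y=(1-z)\overline{\hat w}-zy$. Also $|z|\le|\hat w|$ and $|1-z|=|v^\top(v-\hat w)|\le|y|$. So the integrand has norm at most
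\[
2\|\hat k\|_{\mathrm{op}}|y||\hat w|\le2\sqrt\kappa\,|\hat ky||\hat w| .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:many}(i)}

By Theorem \ref{thm:red}, it suffices to show that $\unseen\le(1+4\kappa)\seen$ in every quadratic environment.

\paragraph{The aim portfolio.} Let $u\in(t_{j-1},t_j)$, $x\in\R^N$ and $h\in\HH$. Let $\Gamma_u(x,h)$ be the least value of
\[
\E\Big[\int_u^T|h-\xi|^2dt+\sum_{i\ge j}\big(\Delta\xi_i^\top Q_i\Delta\xi_i+\xi_i^\top D_i\xi_i\big)\,\Big|\,\cG_{j-1}\Big]
\]
over adapted continuations from $\xi_{j-1}=x$. Let $\xi^x$ be the optimal continuation for $h=0$. It is linear in $x$, and it is the same for all $u\in(t_{j-1},t_j)$. Define a matrix function $\Phi_j$ and a symmetric matrix $\Pi_u$ by
\[
\Phi_j(t)x=\E[\xi^x(t)\,|\,\cG_{j-1}],\qquad x^\top\Pi_ux=\Gamma_u(x,0).
\]
We have $\Phi_j(t)=I$ on $[t_{j-1},t_j)$. By Jensen's inequality,
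\begin{equation}\label{eq:energy}
x^\top\Pi_ux\ge\int_u^T|\Phi_j(t)x|^2dt\ge(t_j-u)|x|^2 .
\end{equation}

Any continuation from $x$ is $\xi^x$ plus a continuation from $0$. In the quadratic part of the cost, the cross term between the two vanishes by the optimality of $\xi^x$. Thus, with $A_u=\int_u^T\Phi_j^\top h\,dt$,
\begin{align*}
\Gamma_u(x,h)&=x^\top\Pi_ux-2x^\top A_u+\Gamma_u(0,h)\\
&=\big|\Pi_u^{1/2}(x-\aim_u(h))\big|^2+R_u(h),
\end{align*}
where $\aim_u(h)=\Pi_u^{-1}A_u$ and $R_u(h)=\Gamma_u(0,h)-A_u^\top\Pi_u^{-1}A_u$.

The number $\E R_u(h)$ is the least expected cost after time $u$ when the position at $u$ may be chosen freely. All cost terms are nonnegative. So $\E R_u(h)$ is nonincreasing in $u$, including across trading dates, and
\begin{equation}\label{eq:R}
0\le\E R_u(h)\le c_0(h).
\end{equation}
Between trading dates, the derivatives in $u$ of $\Gamma_u(0,h)$, $A_u$ and $\Pi_u$ are $-|h(u)|^2$, $-h(u)$ and $-I$. Hence $\frac{d}{du}R_u(h)=-|h(u)-\aim_u(h)|^2$ almost everywhere. Integrating over each interval and using monotonicity and \eqref{eq:R}, we get
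\begin{equation}\label{eq:aim}
\E\int_0^T|h(u)-\aim_u(h)|^2du\le c_0(h).
\end{equation}

\paragraph{The cost of a surprise.} We apply $\aim_u$ to matrix-valued functions column by column. Since $k_u$ vanishes before $u$, \eqref{eq:R} gives
\begin{equation}\label{eq:split}
c_{j(u)}(k_u)=\E\,\Gamma_u(0,k_u)\le\E\big|\Pi_u^{1/2}\aim_u(k_u)\big|^2+c_0(k_u).
\end{equation}

Fix $u$ and a realization of the environment. Let $v$ be a unit eigenvector of $\Pi_u$ with eigenvalue $p$. Put $w(t)=\Phi_j(u+t)v/p$ for $0\le t\le T-u$, and $w(t)=0$ otherwise. Then $\int|w|^2dt\le1/p$ by \eqref{eq:energy}, and
\[
v^\top\aim_u(h)=\int_0^{T-u}w(t)^\top h(u+t)\,dt .
\]
Apply Lemma \ref{lem:pred} and substitute $x=u-u'$. The integrand vanishes for $u'>T$, so
\[
p\,|v^\top\aim_u(k_u)|^2\le4\kappa\int_{-\infty}^T\big|v^\top\big(k_{u'}(u)-\aim_u(k_{u'})\big)\big|^2du' .
\]
Sum over an orthonormal basis of eigenvectors, take expectations, and integrate over $u\in(0,T)$. By Tonelli's theorem and \eqref{eq:aim},
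\[
\int_0^T\E\big|\Pi_u^{1/2}\aim_u(k_u)\big|^2du\le4\kappa\int_{-\infty}^Tc_0(k_{u'})\,du'=4\kappa\,\seen .
\]
The last equality is where the stationary start is used. Combining this with \eqref{eq:split}, and with $j(u)=0$ for $u\le0$, gives $\unseen\le(1+4\kappa)\seen$. \qed

\subsection{Proof of Theorem \ref{thm:many}(ii)}

Choose an orthonormal basis $e_1,\dots,e_N$ with $B^\top e_1\ne0$ and $B^\top e_2=0$. Superscripts in parentheses denote coordinates in this basis. The coordinate $\theta^{(2)}$ is a deterministic constant $m^{(2)}$.

Let $\eta=\varepsilon^2T/2$, with $\varepsilon>0$ so small that $\varepsilon+\eta<T/2$. Take trading dates with mesh at most $\varepsilon^4$ that include $\varepsilon$ and $\varepsilon+\eta$. There are no holding costs. Each trading cost is zero on a subspace of permitted trades and infinite elsewhere, so the costs are subquadratic. All trades are permitted at time $0$. At later dates the permitted subspace is spanned by $e_3,\dots,e_N$ together with
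\[
e_1+\varepsilon e_2\ \text{ on }(0,\varepsilon],\qquad\text{no other vector on }(\varepsilon,\varepsilon+\eta),\qquad e_1\ \text{ on }[\varepsilon+\eta,T).
\]

\paragraph{With foresight.} At each trading date set $\phi^{(l)}=\theta^{(l)}$ for $l\ne2$, except that $\phi^{(1)}$ stays at $\theta^{(1)}(\varepsilon)$ on $[\varepsilon,\varepsilon+\eta)$. Set
\[
\phi^{(2)}=m^{(2)}+\varepsilon\big(\phi^{(1)}-\theta^{(1)}(\varepsilon)\big)\ \text{ on }[0,\varepsilon],\qquad\phi^{(2)}=m^{(2)}\ \text{ on }[\varepsilon,T].
\]
All these trades are permitted. There is a constant $C_1$ with $\E|\theta(t)-\theta(u)|^2\le C_1|t-u|$. The mesh therefore contributes $O(\varepsilon^4)$ to the loss, the halt contributes $O(\eta^2)$, and the second coordinate contributes $O(\varepsilon^2\cdot\varepsilon^2)$. So $\cL_Y=O(\varepsilon^4)$.

\paragraph{Without views.} Let $\vartheta=m+\sqrt sZ$, and let $\phi$ be an $(\cF_t)$-adapted strategy with finite cost. Put $x=\phi^{(1)}(\varepsilon)$. On $[\varepsilon,T]$ we have $\phi^{(2)}-m^{(2)}=\varepsilon(x-x_0)$ for an $\cF_0$-measurable variable $x_0$. On $[\varepsilon,\varepsilon+\eta)$ we have $\phi^{(1)}=x$. Since $\varepsilon^2(T-\varepsilon)\ge\eta$, the loss is at least
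\[
\frac12\int_\varepsilon^{\varepsilon+\eta}\E\big[(x-x_0)^2+(\vartheta^{(1)}(t)-x)^2\big]dt\ge\frac14\int_\varepsilon^{\varepsilon+\eta}\E\big(\vartheta^{(1)}(t)-x_0\big)^2dt\ge\frac{s\eta}4\int_0^\varepsilon|k(t)^\top e_1|^2dt .
\]
The last step uses the conditional variance of $\vartheta^{(1)}(t)$ given $\cF_0$. Since $k(0)^\top e_1=L^\top B^\top e_1\ne0$, there is $C_2>0$ with $\cL(s)\ge C_2s\varepsilon^3$ for all small $\varepsilon$. Hence $\cL_Y/\cL(s)\to0$ as $\varepsilon\downarrow0$. \qed

\section{Section \ref{sec:ext}}\label{app:ext}

\subsection{Proof of Proposition \ref{prop:corr}}

Let $\chi$ be a square-integrable $(\cF_t)$-adapted step process, on any grid. Its integral against $(\gamma\Sigma^S)^{-1/2}M$ has mean zero, and so does its integral against the martingale in the statement. Hence $\E\langle\chi,\nu\rangle=0$. Approximating $\theta$ by such processes gives $\E\langle\theta,\nu\rangle=0$. Completing the square in the objective then gives
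\[
V_Y=\tfrac12\E\|\theta\|^2+F-\inf_\phi\E\big[\tfrac12\|\theta+\nu-\phi\|^2+C(\phi)\big],
\]
with the infimum over $(\cF^Y_t)$-adapted strategies. For each such $\phi$, the triangle inequality gives
\[
\sqrt{\cL(s)}\le\sqrt{\cL_Y}\le\Big(\E\big[\tfrac12\|\theta-\phi\|^2+C(\phi)\big]\Big)^{1/2}\le\Big(\E\big[\tfrac12\|\theta+\nu-\phi\|^2+C(\phi)\big]\Big)^{1/2}+\sqrt F .
\]
So the infimum is at least $\big((\sqrt{\cL(s)}-\sqrt F)^+\big)^2$. Subtracting $V_0=\frac12\E\|\theta\|^2-\cL(1)$ proves the claim. \qed

\subsection{Proof of Proposition \ref{prop:cont}}

Let $\delta=T/n$. Let $\cL^\delta(s)$ and $\cL^\delta_Y$ be the losses for the dates $t_i=i\delta$ and the costs $g_i(x)=\delta G(x/\delta)$, $f_i=0$. In this proof every path on $[0,T]$ is extended by zero to negative times.

Let $\phi$ be an absolutely continuous $(\cF^Y_t)$-adapted strategy with finite loss, and put $\phi^\delta_i=\delta^{-1}\int_{t_i-\delta}^{t_i}\phi\,dt$. This step strategy is adapted. The rate $\Delta\phi^\delta_i/\delta$ is the average of $\dot\phi$ under a triangular density, and these densities sum over $i$ to at most $1/\delta$. Jensen's inequality gives $\sum_ig_i(\Delta\phi^\delta_i)\le\int_0^TG(\dot\phi)\,dt$. The maps $\phi\mapsto\phi^\delta$ are contractions of $\HH$ that converge strongly to the identity, so $\E\|\phi^\delta-\phi\|^2\to0$. Hence $\limsup_{\delta\to0}\cL^\delta_Y\le\cL_Y$.

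Conversely, let $\phi$ be an $(\cF_t)$-adapted step strategy, and put $\mathcal M\phi(t)=\delta^{-1}\int_{t-\delta}^t\phi\,du$. This strategy is adapted, starts at zero, and trades at the rate $\Delta\phi_i/\delta$ on $(t_i,t_{i+1})$. It therefore has the same cost as $\phi$. Since $\mathcal M$ is a contraction, the target $\vartheta=m+\sqrt sZ$ satisfies
\[
\|\vartheta-\mathcal M\phi\|\le\|\vartheta-\phi\|+\|\vartheta-\mathcal M\vartheta\| .
\]
It follows that $\sqrt{\cL(s)}\le\sqrt{\cL^\delta(s)}+\big(\frac12\E\|\vartheta-\mathcal M\vartheta\|^2\big)^{1/2}$, and the last term tends to zero with $\delta$.

So any inequality $\cL^\delta_Y\ge\cL^\delta(s)$ that holds for all $\delta$ implies $\cL_Y\ge\cL(s)$. For subquadratic $G$, the proof of \eqref{eq:scale} applies without change. \qed

\end{document}
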